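\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{theorem}

\def\cD{{\cal D}}
\def\cM{{\cal M}}
\def\cN{{\cal N}}
\def\hT{{\hat T}}
\def\tp{\otimes}
\def\openone{\hbox{\upshape \small1\kern-3.3pt\normalsize1}}
\def\id{{\rm id}}
\def\tr{{\rm \,tr\,}}
\newcommand\norm[1]{\| #1 \|}
\newcommand\ave[1]{\langle #1 \rangle}
\newcommand\ketbra[2]{|#1 \rangle \langle #2|}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent {\bf #1. }}{\hfill $\blacksquare$\\}
\newenvironment{rem}{\noindent {\bf Remark. }}{\hfill $\square$\\}

\begin{document}

\letter{The least entropy production of a bistochastic strictly
contractive channel, and dimension-free bounds for weakly entangled
registers}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine exactly which states can be reached from a given density
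matrix by bistochastic channels with contraction rate at most $C$, and
hence the least entropy that such a channel can produce. For tensor
products of these channels we bound the entropy production from below
in terms of $C$, the number of sites, and the entropy deficit and
entanglement of the input, with no dependence on the local dimension.
For one system with conditional entropy deficit $D$, entangled with a
reference with Schmidt number at most $k$, the bound is $(1-C)(D-\ln k)$
up to a term logarithmic in $D$. For fixed $0<C<1$ this is optimal to
the same accuracy when $D\ge 2\ln k$ and $k$ divides the dimension.
\end{abstract}

\pacs{03.65.Yz, 03.67.-a, 05.30.-d}

\nosections

Consider an $N$-level system, with algebra of observables $\cM_N$ and
set of density matrices $\cD_N$. A channel is a unital completely
positive map $T$ on $\cM_N$. It acts on states through the dual map
$\hT$, given by $\tr[\hT(X)Y]=\tr[XT(Y)]$, and it is bistochastic if
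$\hT$ is unital too. We say that $T$ has contraction rate at most $C$ if
$$
\norm{\hT(\sigma)-\hT(\sigma')}_1\le C\norm{\sigma-\sigma'}_1
\qquad(\sigma,\sigma'\in\cD_N).
$$
Throughout, $0\le C<1$, so that $\hT$ is strictly contractive. We write
$S(\sigma)=-\tr\sigma\ln\sigma$ for the entropy,
$S(\rho\|\omega)=\tr\rho(\ln\rho-\ln\omega)$ for the relative entropy,
and $\ave{X}_\rho$ for $\tr\rho X$.

A bistochastic channel cannot lower the entropy. Building on an
inequality of Streater \cite{str}, Raginsky \cite{rag} showed that
strict contractivity forces a definite increase.

\begin{theorem}\label{th:rag}
If $T$ is bistochastic with contraction rate at most $C$, then $T\hT$ has
spectral gap at least $1-C$, and every $\sigma\in\cD_N$ satisfies
$$
S[\hT(\sigma)]-S(\sigma)\ge\frac{1-C}{2}\norm{\sigma-N^{-1}\openone}_2^2 .
$$
\end{theorem}

This estimate has since been strengthened. Hirche and Tomamichel
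\cite{ht} used Frenkel's integral formula \cite{fre} to show that
relative entropy contracts at least as fast as trace distance. For a
bistochastic channel their result reads
\begin{equation}
S[\hT(\sigma)]-S(\sigma)\ge(1-C)[\ln N-S(\sigma)].
\label{eq:ht}
\end{equation}
The classical case is due to Cohen {\it et al} \cite{coh}; see also
\cite{bv}.

Less is known when the channel acts on each site of a register.
Contraction coefficients of quantum relative entropy do not tensorize in
general \cite{cao}. Bounds that hold for all tensor powers can be obtained
from the spectral gap \cite{mfw,gr,gjll,gg}, at a cost that grows with
the dimension. In particular, Theorem \ref{th:rag} and the theorem of Gao
and Guo \cite{gg} give a register version of (\ref{eq:ht}) with a rate of
order $(1-C)/\ln N$. Dimension-free rates are available under hypotheses
that already control $T\tp\id$, such as Doeblin conditions \cite{doe},
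conditional contraction \cite{hgnw} and complete hyperboundedness
\cite{gw}.

This leaves two questions. What is the least entropy production that
$C$ and $\sigma$ allow? And how much of (\ref{eq:ht}) survives in a
register with a large local dimension, if only $C$ is known? We answer
the first completely. For the second, we show that the loss can be
bounded by the entanglement of the input in place of the dimension.

The answer to the first question is suggested by the familiar comparison
of a noisy channel with an erasure channel \cite{pw}. The slowest way to
produce entropy should be to transmit the input with probability $C$ and
to erase it otherwise. However, the transmitted and the erased outputs
must share the same $N$ levels, and this causes some further mixing.

Let $p_1,\ldots,p_N$ be the eigenvalues of $\sigma$. Partition $[0,N]$
into intervals $J_1,\ldots,J_N$ of length $C$ and an interval $J_0$ of
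length $(1-C)N$. Let $h$ equal $p_i$ on $J_i$ for $i\ge1$ and $1/N$ on
$J_0$, with the intervals arranged so that $h$ is nonincreasing. Define
a probability vector $q$ by
$$
q_j=\int_{j-1}^j h(x)\,\rmd x,\qquad 1\le j\le N .
$$
A state is majorized by $q$ if, for each $m$, the sum of its $m$ largest
eigenvalues is at most $q_1+\ldots+q_m$.

\begin{theorem}\label{th:exact}
Let $\sigma,\tau\in\cD_N$. There is a bistochastic channel $T$ with
contraction rate at most $C$ and $\hT(\sigma)=\tau$ if and only if $\tau$
is majorized by $q$. In particular, the minimum of
$S[\hT(\sigma)]-S(\sigma)$ over all such channels equals
$-\sum_jq_j\ln q_j-S(\sigma)$.
\end{theorem}

\begin{proof}
Let $T$ be such a channel and let $0\le M\le\openone$. For any two states
$\alpha,\beta$ we have
$\tr[M\hT(\alpha-\beta)]\le\frac12\norm{\hT(\alpha-\beta)}_1\le C$.
Therefore
\begin{equation}
\lambda_{\max}[T(M)]-\lambda_{\min}[T(M)]\le C .
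\label{eq:osc}
\end{equation}
Take for $M$ a projection of rank $m$, and let $f_i$ be the diagonal
entries of $T(M)$ in an eigenbasis $\{|i\rangle\}$ of $\sigma$. They sum
to $m$, and by (\ref{eq:osc}) they lie in a subinterval of $[0,1]$ of
length $C$. So we can write $f_i=(1-C)u_0+Cu_i$ with
$u_0,\ldots,u_N\in[0,1]$. The function $u$ that equals $u_i$ on $J_i$ has
integral $\sum_if_i=m$. As $h$ is nonincreasing,
$$
\tr[M\hT(\sigma)]=\sum_ip_if_i=\int_0^Nhu\le\int_0^mh=q_1+\ldots+q_m .
$$
Maximizing over $M$ shows that $\hT(\sigma)$ is majorized by $q$.

For the converse, let $|\cdot|$ denote length and put
$$
W_{ji}=|J_i\cap[j-1,j]|+N^{-1}|J_0\cap[j-1,j]|,\qquad 1\le i,j\le N .
$$
This matrix is doubly stochastic, and $Wp=q$. If $\sum_ix_i=0$, the second
term does not contribute to $Wx$, so $\norm{Wx}_1\le C\norm{x}_1$. Hence
$X\mapsto\sum_{i,j}W_{ji}\langle i|X|i\rangle\ketbra{j}{j}$ is a
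bistochastic channel with contraction rate at most $C$, and it takes
$\sigma$ to a state with spectrum $q$. By Uhlmann's theorem \cite{au},
any state majorized by $q$ is then reached by a mixture of unitary
conjugations, which does not increase the contraction rate. The last
assertion follows from the Schur concavity of the entropy.
\end{proof}

\begin{rem}
Jensen's inequality gives
$-\sum_jq_j\ln q_j\ge-\int h\ln h=CS(\sigma)+(1-C)\ln N$, which is
(\ref{eq:ht}). The inequality is strict unless $h$ is constant on every
cell $(j-1,j)$. So Theorem \ref{th:exact} strictly improves
(\ref{eq:ht}), for instance, whenever $N\ge2$, $C>0$ and the largest
eigenvalue of $\sigma$ is simple. In the same way
$\sum_j(q_j-1/N)^2\le C\sum_i(p_i-1/N)^2$. By scaling, splitting into
Hermitian parts and passing to the adjoint, we recover the gap estimate
of Theorem \ref{th:rag}:
\begin{equation}
\norm{T(X)}_2^2\le C\norm{X}_2^2\qquad\mbox{whenever }\tr X=0 .
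\label{eq:gap}
\end{equation}
The constant is attained if $N/2$ and $CN/2$ are integers, as one sees by
taking for $\sigma$ a normalized projection of rank $N/2$. Thus the gap
$1-C^2$, found for qubits in \cite{rag}, does not extend to general $N$.
\end{rem}

We turn to the second question. Let $A_1,\ldots,A_n$ be $N$-level sites,
and let $R$ be a finite-dimensional reference system, possibly trivial,
on which no noise acts. For a state $\sigma$ of $A_1\ldots A_nR$ and
channels $T_1,\ldots,T_n$, the entropy deficit and the entropy production
are
\begin{eqnarray*}
D&=&n\ln N+S(\sigma_R)-S(\sigma),\\
\Delta&=&S[(\hT_1\tp\cdots\tp\hT_n\tp\id)(\sigma)]-S(\sigma).
\end{eqnarray*}

We use two standard measures of entanglement. A bipartite positive
operator has Schmidt number at most $k$ if it is a sum of operators
$\ketbra{\psi}{\psi}$ with $\psi$ of Schmidt rank at most $k$ \cite{th}.
The entanglement of formation of a state is the least average
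entanglement entropy over its decompositions into pure states
\cite{bdsw}. Let $\sigma_i$ be the marginal of $\sigma$ on
$A_1\ldots A_iR$, regarded as a bipartite state of $A_i$ and
$A_1\ldots A_{i-1}R$.

\begin{theorem}\label{th:reg}
Let $T_1,\ldots,T_n$ be bistochastic channels on $\cM_N$, each with
contraction rate at most $C$. Suppose that every $\sigma_i$ has Schmidt
number at most $k$, and let $E$ be the sum of their entanglements of
formation. Then
\begin{eqnarray}
\Delta&\ge&(1-C)(D-n\ln k)-2n\ln(1+D/n)-3n,\label{eq:add}\\
\Delta&\ge&\frac{(1-C)\,D}{11\,[\,2+\ln k-2\ln(1-C)\,]},\label{eq:mult}\\
\Delta&\ge&(1-C)D-14\sqrt{D(n+E)}.\label{eq:eof}
\end{eqnarray}
\end{theorem}

Every state is covered, since $k=N$ is always allowed. One can take $k=1$
for fully separable inputs. For arbitrary mixtures of matrix product
states on the open chain $R,A_1,\ldots,A_n$, one can take $k$ to be the
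bond dimension. The rate in (\ref{eq:mult}) is of larger order than
$(1-C)/\ln N$ when $\ln[2k/(1-C)]\ll\ln N$. By (\ref{eq:eof}), the full
one-site rate $1-C$ persists asymptotically when $n+E\ll D$.

Most of the proof concerns a single site. Fix a bistochastic $T$ with
contraction rate at most $C$, and write $T$ also for $T\tp\id$. For a
positive operator $\rho$ on $AR$, put
$$
\rho'=\hT(\rho),\qquad\omega=N^{-1}\openone\tp\rho_R .
$$
The Kadison--Schwarz inequality says that $T(Z)^*T(Z)\le T(Z^*Z)$. Our
main observation is that it improves by a factor $C$, up to an error that
is evaluated at equilibrium and weighted by the Schmidt number.

\begin{lemma}\label{lem:ks}
If $\rho\ge0$ has Schmidt number at most $k$, where $k\ge1$ is real, then
every operator $Z$ on $AR$ satisfies
\begin{equation}
\ave{T(Z)^*T(Z)}_\rho^{1/2}\le
\left(C\ave{Z^*Z}_{\rho'}\right)^{1/2}
+\left(k\ave{Z^*Z}_\omega\right)^{1/2}.
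\label{eq:ks}
\end{equation}
\end{lemma}

\begin{proof}
All three expectations are linear in $\rho$. By Minkowski's inequality we
may therefore assume that $\rho=\ketbra{\psi}{\psi}$, where
$\psi=\sum_i\sqrt{p_i}\,\psi_i\tp e_i$ is a Schmidt decomposition with at
most $k$ terms. Extend the $e_i$ to an orthonormal basis of $R$, and write
$Z=\sum_{r,i}Z_{ri}\tp\ketbra{e_r}{e_i}$. Choose an isometry $V$ with
$T(X)=V^*(X\tp\openone)V$ for $X\in\cM_N$, and set
$$
\xi_r=\sum_i\sqrt{p_i}\,(Z_{ri}\tp\openone)V\psi_i,\qquad
K_r=k\sum_ip_iZ_{ri}Z_{ri}^* .
$$
Then $\ave{T(Z)^*T(Z)}_\rho=\sum_r\norm{V^*\xi_r}^2$, while
$\ave{Z^*Z}_{\rho'}=\sum_r\norm{\xi_r}^2$ and
$k\ave{Z^*Z}_\omega=N^{-1}\sum_r\tr K_r$. By Minkowski's inequality
again, it suffices to prove for each $r$, which we now suppress, that
\begin{equation}
\norm{V^*\xi}\le\sqrt C\,\norm{\xi}+(N^{-1}\tr K)^{1/2}.
\label{eq:row}
\end{equation}

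Let $G$ be the row of blocks $\sqrt{kp_i}\,Z_{ri}$, and let
$\eta=k^{-1/2}\bigoplus_iV\psi_i$. Then $K=GG^*$ and
$\xi=(G\tp\openone)\eta$. Also $\norm{\eta}\le1$, because there are at
most $k$ terms. Taking inverses on the range of $K$, the operator
$G^*K^{-1}G$ is a projection, so
$\ave{\xi,(K^{-1}\tp\openone)\xi}\le1$.

For $\mu>0$ put $M=K(K+\mu)^{-1}$. Then $0\le M\le\openone$, and
$M^{-1}=\openone+\mu K^{-1}$ on the range of $K$. Since $T$ preserves the
trace, (\ref{eq:osc}) gives
$\norm{T(M)}\le C+N^{-1}\tr M\le C+(N\mu)^{-1}\tr K$. Writing
$V^*\xi=V^*(M^{1/2}\tp\openone)(M^{-1/2}\tp\openone)\xi$, we get
$$
\norm{V^*\xi}^2\le\norm{T(M)}\,\ave{\xi,(M^{-1}\tp\openone)\xi}
\le\left(C+\frac{\tr K}{N\mu}\right)\left(\norm{\xi}^2+\mu\right).
$$
The infimum over $\mu$ is the square of the right-hand side of
(\ref{eq:row}).
\end{proof}

From now on $\rho$ is a state, and we restrict $R$ to the support of
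$\rho_R$, so that $\omega$ is invertible. For any state $\tau$ with
$\tau_R=\rho_R$ we have $S(\tau\|\omega)=S(\omega)-S(\tau)$. Hence
$$
\Delta(\tau):=S[\hT(\tau)]-S(\tau)=S(\tau\|\omega)-S(\hT(\tau)\|\omega).
$$
Put $\rho_t=t\rho+(1-t)\omega$ and $\rho'_t=\hT(\rho_t)$.

We shall absorb the last term of (\ref{eq:ks}) by diluting $\rho$ with
$\omega$. The variational method in the next proof goes back to
Lesniewski and Ruskai \cite{lr}. Gao and Guo \cite{gg} combined it with
the dilution $t=1/2$ and the convexity of $\Delta$. Here the amount of
dilution is matched to the Schmidt number.

\begin{lemma}\label{lem:dil}
Let $\rho$ have Schmidt number at most $k$, let $0<\epsilon\le1-C$, and put
$\theta=\epsilon^2/(k+\epsilon^2)$. Then
\begin{eqnarray}
S(\rho'_\theta\|\omega)&\le&(C+\epsilon)\,S(\rho_\theta\|\omega),
\label{eq:dil1}\\
\Delta(\rho)&\ge&(1-C-\epsilon)\,\theta^{-1}S(\rho_\theta\|\omega).
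\label{eq:dil2}
\end{eqnarray}
\end{lemma}

\begin{proof}
For $s>0$ define
$$
\cN_s(Z)=\ave{Z^*Z}_{\rho_\theta}+s\ave{ZZ^*}_\omega,\qquad
Q_s=\max_{Z\ne0}\frac{|\tr(\rho_\theta-\omega)Z|^2}{\cN_s(Z)} ,
$$
and define $\cN'_s$ and $Q'_s$ in the same way from $\rho'_\theta$. The
resolvent representation of the relative entropy (\cite{lr}; see also
\cite[Lemma 2.3]{gg}) states that
$$
S(\rho_\theta\|\omega)=\int_0^\infty\frac{s\,Q_s}{(1+s)^2}\,\rmd s ,
$$
and likewise with primes. So (\ref{eq:dil1}) will follow from
$Q'_s\le(C+\epsilon)Q_s$.

First let $Z_0$ have vanishing partial trace over $A$, and put
$Y=T(Z_0)$, $a=\ave{Z_0^*Z_0}_{\rho'}$ and $b=\ave{Z_0^*Z_0}_\omega$. The
blocks of $Z_0$ in an eigenbasis of $\rho_R$ are traceless, so
(\ref{eq:gap}) gives
$$
\ave{Y^*Y}_\omega\le Cb,\qquad
\ave{YY^*}_\omega\le C\ave{Z_0Z_0^*}_\omega .
$$
Since $\theta k=\epsilon^2(1-\theta)$, Lemma \ref{lem:ks} and the
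Cauchy--Schwarz inequality give
$$
\theta\ave{Y^*Y}_\rho
\le\left(\sqrt{C\theta a}+\epsilon\sqrt{(1-\theta)b}\right)^2
\le(C+\epsilon)\,[\theta a+\epsilon(1-\theta)b].
$$
Adding these estimates with the appropriate weights, and using
$C+\epsilon\le1$, we obtain
\begin{equation}
\cN_s[T(Z_0)]\le(C+\epsilon)\,\cN'_s(Z_0).
\label{eq:cent}
\end{equation}

We may assume that $Q'_s>0$. Let $Z$ attain $Q'_s$, and write
$Z=Z_0+\openone\tp B$ with $Z_0$ as above. The states $\rho'_\theta$ and
$\omega$ agree on $R$, so $Z$ and $Z_0$ give the same numerator in
$Q'_s$. Maximality then forces $\cN'_s(Z_0)\ge\cN'_s(Z)$. Moreover,
$T(Z^*Z)-T(Z)^*T(Z)$ and $T(ZZ^*)-T(Z)T(Z)^*$ do not depend on $B$,
because $T$ is unital and acts trivially on $R$. By (\ref{eq:cent}),
$$
\cN'_s(Z)-\cN_s[T(Z)]=\cN'_s(Z_0)-\cN_s[T(Z_0)]
\ge(1-C-\epsilon)\,\cN'_s(Z).
$$
Thus $\cN_s[T(Z)]\le(C+\epsilon)\cN'_s(Z)$. As
$\tr(\rho_\theta-\omega)T(Z)=\tr(\rho'_\theta-\omega)Z$, using $T(Z)$ as a
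trial operator for $Q_s$ gives $Q'_s\le(C+\epsilon)Q_s$.

Finally, $\Delta(\tau)$ is minus the entropy of the environment
conditioned on the output, so it is convex in $\tau$. It vanishes at
$\omega$, whence $\Delta(\rho_\theta)\le\theta\Delta(\rho)$. Together with
(\ref{eq:dil1}) this gives (\ref{eq:dil2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reg}]
We first reduce to $n=1$. Let $B_i$ be the output of the $i$th site, and
write $S(X|Y)=S(XY)-S(Y)$. A channel applied to the conditioning system
cannot lower a conditional entropy. The chain rule therefore gives
\begin{eqnarray*}
\Delta&=&\sum_i\,[S(B_i|B_{<i}R)-S(A_i|A_{<i}R)]\\
&\ge&\sum_i\,[S(B_i|A_{<i}R)-S(A_i|A_{<i}R)].
\end{eqnarray*}
The $i$th term is the entropy produced by $T_i$ on $\sigma_i$. Also
$D=\sum_iD_i$, where $D_i=\ln N-S(A_i|A_{<i}R)\ge0$ is the deficit of
$\sigma_i$. So the three bounds follow by summing their one-site versions,
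using concavity of the logarithm for (\ref{eq:add}) and the
Cauchy--Schwarz inequality for (\ref{eq:eof}). From now on $n=1$ and the
input is $\rho$, so that $D=S(\rho\|\omega)$ and $\Delta=\Delta(\rho)\ge0$.

To prove (\ref{eq:add}), take $\epsilon=1/(1+D)$. If $\epsilon>1-C$, then
$(1-C)D<1$ and the bound is trivial. Otherwise Lemma \ref{lem:dil}
applies. The entropy of $\rho_\theta$ exceeds
$\theta S(\rho)+(1-\theta)S(\omega)$ by at most the binary entropy of
$\theta$, which is at most $\theta\ln(\rme/\theta)$. Since
$1/\theta\le2k/\epsilon^2$, it follows that
$$
\theta^{-1}S(\rho_\theta\|\omega)\ge D-\ln k-\ln(2\rme/\epsilon^2).
$$
Now (\ref{eq:dil2}) gives
$\Delta\ge(1-C)(D-\ln k)-\epsilon D-\ln(2\rme/\epsilon^2)$, which implies
(\ref{eq:add}).

For (\ref{eq:mult}) we need a finer estimate of what dilution discards.
We use the following inequality of Gao and Guo
(\cite[Lemma 3.2 and Eq.~(3.7)]{gg}, restated in \cite[Lemma 3.3]{gw}).
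If a bistochastic channel satisfies (\ref{eq:gap}), then for every state
$\rho$ of $AR$,
\begin{equation}
S(\omega\|\rho'_{1/2})\le\frac{2\Delta(\rho)}{1-C}.
\label{eq:gg}
\end{equation}
Put $X=\rho'-\omega$ and $\varphi(t)=S(\rho'_t\|\omega)$. The function
$\varphi$ is continuous on $[0,1]$, and both it and its derivative vanish
at $0$. For $t<1$ its second derivative is
$$
g(t)=\int_0^\infty\tr[X(\rho'_t+r)^{-1}X(\rho'_t+r)^{-1}]\,\rmd r .
$$
As a function of the positive operator $\rho'_t$, this integral is
order-reversing and homogeneous of degree $-1$. Since $\rho'_t/t$
decreases with $t$ and $\rho'_t/(1-t)$ increases, $tg(t)$ is nondecreasing
and $(1-t)g(t)$ is nonincreasing. Let $m$ be their common value at
$t=1/2$.

We have $S(\omega\|\rho'_t)=t\,\rmd\varphi/\rmd t-\varphi(t)$, so
$$
S(\omega\|\rho'_{1/2})=\int_0^{1/2}tg(t)\,\rmd t
\ge m\int_0^{1/2}\frac{t\,\rmd t}{1-t}=m\,(\ln2-1/2).
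$$
By (\ref{eq:gg}), $m\le10.4\,\Delta/(1-C)$. For $\theta\le1/2$, Taylor's
formula gives
\begin{eqnarray*}
\varphi(1)-\frac{\varphi(\theta)}{\theta}
&=&\frac{1-\theta}{\theta}\int_0^\theta tg(t)\,\rmd t
+\int_\theta^1(1-t)g(t)\,\rmd t\\
&\le&m\left[1-\theta+\int_\theta^{1/2}\frac{1-t}{t}\,\rmd t+\frac12\right]
=m\left[1+\ln\frac1{2\theta}\right].
\end{eqnarray*}
Apply Lemma \ref{lem:dil} with $\epsilon=(1-C)/2$, so that
$5\le1/\theta\le5k/(1-C)^2$. Equations (\ref{eq:dil1}) and
(\ref{eq:dil2}) give $\Delta+\varphi(\theta)/\theta\le2\Delta/(1-C)$.
Consequently
\begin{eqnarray*}
D=\Delta+\varphi(1)
&\le&\frac{\Delta}{1-C}
\left[2+10.4\left(1+\ln\frac{5k}{2(1-C)^2}\right)\right]\\
&\le&\frac{11\Delta}{1-C}\left[2+\ln\frac{k}{(1-C)^2}\right],
\end{eqnarray*}
which is (\ref{eq:mult}).

It remains to prove (\ref{eq:eof}), which is trivial unless $D\ge1$.
Frenkel's formula \cite{fre}, in the form of \cite[Corollary 2.3]{ht}, is
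$$
S(\rho\|\omega)=\int_0^\infty\tr(\rho-\rme^y\omega)_+\,\rmd y
+\int_1^\infty\tr(\omega-\lambda\rho)_+\,\frac{\rmd\lambda}{\lambda^2},
$$
where $(\cdot)_+$ is the positive part. Call the first integrand $F(y)$
and its integral $L$, and let $F'(y)$ and $L'$ be the same quantities for
$\rho'$. Neither integrand increases under $\hT$, and the second integral
lies in $[0,1]$. Hence
\begin{equation}
\Delta\ge L-L',\qquad L'\le L,\qquad D-1\le L\le D .
\label{eq:L}
\end{equation}

Fix a decomposition $\rho=\sum_u\lambda_u\ketbra{\psi_u}{\psi_u}$ that
attains $E$, and let $p_{ui}$ be the squared Schmidt coefficients of
$\psi_u$. Given $y\ge0$, delete from each $\psi_u$ the terms with
$p_{ui}<\rme^{-y}$. The resulting positive operator $\tilde\rho$ has
Schmidt number at most $\rme^y$, and $\tilde\rho_R\le\rho_R$. The deleted
weight $w(y)$ satisfies
$$
w(y)=\sum_u\lambda_u\sum_{i:\,p_{ui}<\rme^{-y}}p_{ui},\qquad
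\int_0^\infty w(y)\,\rmd y=E .
$$
By the triangle inequality, $\ave{M}_\rho^{1/2}$ and
$\ave{M}_{\tilde\rho}^{1/2}$ differ by at most $\sqrt{w(y)}$ whenever
$0\le M\le\openone$.

Put $\epsilon=D^{-1/2}$, $x=(1+\epsilon)y$ and
$\delta=\rme^{-\epsilon y/2}$. Let $\Pi$ be the support projection of
$(\rho'-\rme^x\omega)_+$, and set $Y=T(\Pi)$ and $v=\ave{Y}_\rho$. Then
$F'(x)\le v$ and
$\ave{Y}_\omega=\ave{\Pi}_\omega\le\rme^{-x}=\rme^{-y}\delta^2$. Applying
Lemma \ref{lem:ks} to $\tilde\rho$ and $Z=\Pi$, and then returning to
$\rho$ on both sides, we find
$$
\ave{Y^2}_\rho^{1/2}\le\sqrt{Cv}+\delta+2\sqrt{w(y)} .
$$
Let $P$ be the spectral projection of $Y$ for $(\delta,\infty)$, and let
$r=\ave{P}_\rho\le1$. Since $P\le Y/\delta$, we have
$r\le F(y)+\rme^y\ave{P}_\omega\le F(y)+\delta$. By the Cauchy--Schwarz
inequality,
$$
v\le\delta+\ave{PY}_\rho\le\delta+\sqrt r\,\ave{Y^2}_\rho^{1/2}
\le2\delta+\frac{Cr+v}{2}+2\sqrt{r\,w(y)} .
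$$
Solving for $v$ gives
$$
F'((1+\epsilon)y)\le CF(y)+5\delta+4\sqrt{[F(y)+\delta]\,w(y)} .
$$
We integrate over $y$, noting that
$\int_0^\infty\delta\,\rmd y=2\sqrt D\le2D$. This yields
$L'/(1+\epsilon)\le CL+10\sqrt D+4\sqrt{3DE}$. Since
$\epsilon L'\le\sqrt D$, we get $L'\le CL+11\sqrt D+7\sqrt{DE}$. By
(\ref{eq:L}),
$$
\Delta\ge(1-C)D-12\sqrt D-7\sqrt{DE}\ge(1-C)D-14\sqrt{D(1+E)} ,
$$
as required.
\end{proof}

The term $\ln k$ in (\ref{eq:add}) is needed, and its coefficient is
correct. The reason is that there are channels which nearly randomize
every state of a system and yet preserve much of its correlation with a
reference, as was discovered by Hayden, Leung, Shor and Winter
\cite{hlsw}.

\begin{theorem}\label{th:opt}
There is an absolute constant $c$ with the following property. Let
$0<C<1$, let $k$ divide $N$, and let $2\ln k\le D\le\ln(kN)$. Then there
are a bistochastic channel on $\cM_N$ with contraction rate at most $C$,
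and a state of $AR$ with deficit $D$ and Schmidt number at most $k$, for
which
$$
\Delta\le(1-C)(D-\ln k)+2\ln\frac{1+D}{C}+c .
$$
\end{theorem}

\begin{proof}
Put $\delta=C/(1+D)$. By Aubrun's theorem \cite{aub}, there is a mixture
of $K\le c_1k/\delta^2$ unitary conjugations on $\cM_k$, with $c_1\ge1$
absolute, that maps every state to within $\delta$ of $\openone/k$ in
trace norm. Let $\Lambda$ be its tensor product with the completely
depolarizing channel on $\cM_{N/k}$. Any difference of states
$\sigma-\sigma'$ equals $\frac12\norm{\sigma-\sigma'}_1(\alpha-\beta)$ for
some states $\alpha,\beta$, so $\Lambda$ has contraction rate at most
$\delta$. Hence $\hT=(C-\delta)\,\id+(1-C+\delta)\Lambda$ is bistochastic
with contraction rate at most $C$.

Let $\rho$ be the tensor product of a maximally entangled state of the
factor $\cM_k$ with a $k$-level reference, and a state on $\cM_{N/k}$ of
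entropy $\ln(kN)-D$. It has deficit $D$ and Schmidt number at most $k$.
The state $(\Lambda\tp\id)(\rho)$ has rank at most $KN/k$. Therefore
\begin{eqnarray*}
\Delta&\le&\ln2+(1-C+\delta)\,[\ln(KN/k)-S(\rho)]\\
&\le&\ln2+(1-C+\delta)\,[D-\ln k+\ln(c_1/\delta^2)] ,
\end{eqnarray*}
and the claim follows because $\delta\le C$ and $\delta D\le1$.
\end{proof}

We close with the meaning of these results for (a) irreversible processes
and (b) noisy quantum memories.

For a system relaxing to its microcanonical state, the usual second law
says that later states are majorized by earlier ones \cite{au}. Theorem
\ref{th:exact} is the complete form of this law for one step of an
evolution whose contraction rate is known to be at most $C$. It gives the
optimal lower bound for every Schur-concave entropy of the output,
including all R\'enyi entropies of positive order.

For a memory, note that local noise does not increase the Schmidt numbers
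of the states $\sigma_i$. So (\ref{eq:mult}) can be iterated, and the
deficit of a stored state decays exponentially at a rate bounded below in
terms of $C$ and $k$ alone. Theorems \ref{th:reg} and \ref{th:opt} also
measure the protection that entanglement with a noiseless system can give.
For fixed $C$, and in the range of Theorem \ref{th:opt}, the least entropy
production is $(1-C)(D-\ln k)+O(\ln(2+D))$. For strongly entangled inputs,
with $\ln k$ comparable to $\ln N$, the rate in (\ref{eq:mult}) is of no
larger order than the one obtained from \cite{gg}. We have not settled
whether a rate depending on $C$ alone holds for all inputs.

\Bibliography{99}

\bibitem{str} Streater R F 1985 Convergence of the quantum Boltzmann map
{\it Commun. Math. Phys.} {\bf 98} 177

\bibitem{rag} Raginsky M 2002 Entropy production rates of bistochastic
strictly contractive quantum channels on a matrix algebra,
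arXiv:math-ph/0207041

\bibitem{ht} Hirche C and Tomamichel M 2024 Quantum R\'enyi and
$f$-divergences from integral representations {\it Commun. Math. Phys.}
{\bf 405} 208

\bibitem{fre} Frenkel P E 2023 Integral formula for quantum relative
entropy implies data processing inequality {\it Quantum} {\bf 7} 1102

\bibitem{coh} Cohen J E, Iwasa Y, Rautu G, Ruskai M B, Seneta E and
Zbaganu G 1993 Relative entropy under mappings by stochastic matrices
{\it Linear Algebra Appl.} {\bf 179} 211

\bibitem{bv} Bruno R and Vaccaro U 2024 A note on equivalent conditions for
majorization, arXiv:2405.07787

\bibitem{cao} Cao Y 2026 Counterexamples to the tensorization property of
strong data processing inequalities for quantum divergences,
arXiv:2608.13204

\bibitem{mfw} M\"uller-Hermes A, Stilck Fran\c{c}a D and Wolf M M 2016
Entropy production of doubly stochastic quantum channels {\it J. Math.
Phys.} {\bf 57} 022203

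\bibitem{gr} Gao L and Rouz\'e C 2022 Complete entropic inequalities for
quantum Markov chains {\it Arch. Ration. Mech. Anal.} {\bf 245} 183

\bibitem{gjll} Gao L, Junge M, LaRacuente N and Li H 2022 Relative entropy
decay and complete positivity mixing time, arXiv:2209.11684

\bibitem{gg} Gao L and Guo J 2026 Tight entropy contraction beyond detailed
balance, arXiv:2609.24953

\bibitem{doe} George I, Hirche C, Nuradha T and Wilde M M 2025 Quantum
Doeblin coefficients: interpretations and applications, arXiv:2503.22823

\bibitem{hgnw} Hirche C, George I, Nuradha T and Wilde M M 2026 Conditional
contraction coefficients and their applications to quantum networks,
arXiv:2608.27171

\bibitem{gw} Gao L and Wang L 2026 Complete entropy contraction from
conditional hyperboundedness, arXiv:2610.35863

\bibitem{pw} Polyanskiy Y and Wu Y 2017 Strong data-processing inequalities
for channels and Bayesian networks {\it Convexity and Concentration} (New
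York: Springer) p 211

\bibitem{au} Alberti P M and Uhlmann A 1982 {\it Stochasticity and Partial
Order} (Dordrecht: Reidel)

\bibitem{th} Terhal B M and Horodecki P 2000 Schmidt number for density
matrices {\it Phys. Rev.} A {\bf 61} 040301

\bibitem{bdsw} Bennett C H, DiVincenzo D P, Smolin J A and Wootters W K 1996
Mixed-state entanglement and quantum error correction {\it Phys. Rev.} A
{\bf 54} 3824

\bibitem{lr} Lesniewski A and Ruskai M B 1999 Monotone Riemannian metrics
and relative entropy on noncommutative probability spaces {\it J. Math.
Phys.} {\bf 40} 5702

\bibitem{hlsw} Hayden P, Leung D, Shor P W and Winter A 2004 Randomizing
quantum states: constructions and applications {\it Commun. Math. Phys.}
{\bf 250} 371

\bibitem{aub} Aubrun G 2009 On almost randomizing channels with a short
Kraus decomposition {\it Commun. Math. Phys.} {\bf 288} 1103

\endbib

\end{document}
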